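# Nearly-Isotonic Regression and the Partition Oracle: How to Choose the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many weighted directed graphs generate the order $1<2<\dots<n$. They all define the same isotonic regression, but different nearly-isotonic regressions. We ask how closely the best graph can reproduce the partition oracle, which knows the $m$ monotone pieces of the signal and fits an isotonic regression on each. Among graphs with at most $sn$ edges ($s\ge3$), each of length at most $r$, the smallest worst-case mean squared distance to the oracle is
$$\sigma^2\Big\{\frac mn\log^2\frac{en}m+\frac m{sn}\log^3\frac{en}m+\sqrt{\frac m{rn}}\Big\},$$
up to universal constants. One explicit graph, depending only on $n$ and $\sigma$, is within $O(\sigma^2m\log^2(en)/n)$ of the oracle for every $m$ and every signal. We also determine the best worst-case risk over piecewise monotone signals of bounded variation: it is the minimax rate plus $\sigma^2\sqrt{m/(rn)}$. Thus the usual path graph can lose a power of $n$, whereas long edges give the minimax rate with no growth condition, no minimal length condition and no extra logarithm.

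**Keywords:** piecewise monotone signal, nearly-isotonic regression, graph topology, partition oracle, network flow

## 1 Introduction

Suppose that we observe
$$y=\theta^*+\xi\in\mathbb R^n,\qquad \xi\sim N(0,\sigma^2I_n).$$
For a partition $\Pi$ of $[n]=\{1,\dots,n\}$ into intervals, called pieces, let $K_\Pi^\uparrow$ be the cone of vectors that are nondecreasing on every piece. A statistician who knew that $\theta^*\in K^\uparrow_\Pi$ could use the projection $\hat\theta_\Pi$ of $y$ onto this cone. We call $\hat\theta_\Pi$ the *partition oracle*.

When $\Pi$ is unknown, one can penalize violations of the order instead. Let $G$ be a directed graph on $[n]$ with weights $c_{ij}\ge0$ for $i<j$; its edges are the pairs of positive weight. The nearly-isotonic regression on $G$ is
$$\hat\theta_G=\operatorname*{argmin}_{\theta\in\mathbb R^n}\Big\{\frac12\|y-\theta\|^2+\mathcal V_G(\theta)\Big\},\qquad \mathcal V_G(\theta)=\sum_{i<j}c_{ij}(\theta_i-\theta_j)_+ .$$
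The tuning parameter is absorbed into the weights. The original estimator of Tibshirani, Hoefling and Tibshirani (2011) uses the path, with $c_{i,i+1}=\lambda$.

Minami (2020) proved that the path estimator is minimax up to a logarithmic factor when the pieces have comparable lengths and satisfy a moderate growth condition. In the simulations of that paper, it performs about as well as the partition oracle. Discussing general partial orders, Minami also noted that an order does not determine a graph, and identified this as an obstacle.

The same freedom is already present on the line, since adding forward edges to the path does not change the order. This suggests the question of the present paper. *Can the graph be chosen so that nearly-isotonic regression reproduces the partition oracle on all piecewise monotone signals? If so, how many edges are needed, and how long must they be?*

**Definition 1.1.** The *oracle gap* of $G$ for $m$ pieces is
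$$\Delta_m(G)=\max_{|\Pi|\le m}\ \sup_{\theta^*\in K_\Pi^\uparrow}\ \frac1n\mathbb E_{\theta^*}\|\hat\theta_G-\hat\theta_\Pi\|^2 .$$
The *range* of $G$ is the largest length $j-i$ of an edge. We write $\mathcal G_n(r)$ for the graphs of range at most $r$, and $\mathcal G_n(r,s)$ for those that also have at most $sn$ edges.

The definition places no restriction on the lengths of the pieces, the sizes of the jumps or the variation of the signal. It compares the fitted vectors themselves, so a small gap transfers the behavior of isotonic regression to $\hat\theta_G$ at each individual signal.

### 1.1 Summary of theoretical results

Our main result determines the best possible gap.

**Theorem 1.2.** For all integers $2\le m\le n$, $r\ge1$ and $s\ge3$,
$$\inf_{G\in\mathcal G_n(r,s)}\Delta_m(G)\asymp\sigma^2\Big\{\frac mn\log^2\frac{en}m+\frac m{sn}\log^3\frac{en}m+\sqrt{\frac m{rn}}\Big\}.\tag{1}$$

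The best gap of a path is therefore of order $\sigma^2\sqrt{m/n}$. The best gap of any graph is of order $\sigma^2(m/n)\log^2(en/m)$, and order $n\log(en/m)$ edges are necessary and sufficient to attain it. If $m$ is unknown, one can join the points at distances $d=1,2,4,\dots$ with weights of order $\sigma\sqrt{\log(en/d)/d}$. This graph has gap $O(\sigma^2m\log^2(en)/n)$ for all $m$ at once (Corollary 4.3).

Our second result concerns the risk. For $\theta\in K_\Pi^\uparrow$, put $\mathcal V_\Pi(\theta)=\sum_{A\in\Pi}(\max_A\theta-\min_A\theta)$. As in Minami (2020), let $\tilde\Theta_n(m,V)$ be the set of $\theta$ for which some $\Pi$ satisfies $|\Pi|\le m$, $\theta\in K_\Pi^\uparrow$ and $\mathcal V_\Pi(\theta)\le V$.

**Theorem 1.3.** For all integers $3\le m\le n$ and $r\ge1$, and all $0\le V\le n\sigma$,
$$\inf_{G\in\mathcal G_n(r)}\ \sup_{\theta^*\in\tilde\Theta_n(m,V)}\frac1n\mathbb E_{\theta^*}\|\hat\theta_G-\theta^*\|^2\asymp\Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\sigma^2m}n\log\frac{en}m+\sigma^2\sqrt{\frac m{rn}} .\tag{2}$$
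The upper bound is attained by a graph that does not depend on $V$.

The first two terms of (2) are the minimax rate over all estimators. Hence a suitable nearly-isotonic regression is rate optimal on the whole class. Comparing (1) with (2), we see that following the oracle on all signals costs exactly one more logarithm per piece than attaining the minimax risk.

We also show that, for pieces of comparable lengths, the original path estimator is minimax without the moderate growth condition (Corollary 4.5). Minami expected that condition to be unavoidable.

### 1.2 Organization

Section 2 reviews earlier work. Section 3 states the lower bounds. Section 4 constructs the graphs, states the upper bounds and deduces the two theorems above. Section 5 discusses limitations and open questions. The remaining proofs are in the appendices.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $v(I)=\sum_{i\in I}v_i$. Graphs are nonrandom and may depend on $n,m,V,\sigma$, but not on $\theta^*$.

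Given $\Pi$, an edge is *internal* if both ends lie in one piece, and *crossing* otherwise. For $i$ in a piece $A$, we put $t_i=\operatorname{dist}(i,\mathbb Z\setminus A)\ge1$.

## 2 Related work

The risk of isotonic regression, and hence of the partition oracle, is well understood. Zhang (2002) obtained bounds in terms of the total variation. Chatterjee, Guntuboyina and Sen (2015) and Bellec (2018) proved adaptation to piecewise constant signals, and Shang (2026) gave instance-specific rates.

The closest work is Minami (2020). Corollary 4.12 there bounds the risk of the path estimator by the first two terms of (2), with an extra factor $\log^{2/3}(en/m)$ in the first, under length and growth conditions. Without these conditions, that paper turns to model selection over partitions. Later work treats exponential families (Matsuda and Miyatake, 2021), general graphs (Pastukhov, 2024, 2026) and pointwise formulas (Chatterjee and Ghoshal, 2026). The last of these shows that nearly-isotonic and isotonic regression agree once $\lambda>n(\max y-\min y)$. Such a penalty removes all descents, including the true ones. These papers take the graph as given. We know of no earlier uniform bound on the distance to the partition oracle.

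For the fused lasso on the path, Guntuboyina et al. (2020) obtained the optimal rate for piecewise constant signals under a minimal length condition. Fan and Guan (2018, Theorem 4.2) showed that, without it, the worst-case risk is at least of order $\sigma^2(\log n)^{-5}\sqrt{m/n}$. Our Proposition 3.2 exploits the same conflict between flat signals and short spikes. It holds for arbitrary weights and any range, and it loses no logarithm. Nonconvex methods such as $\ell_0$ penalization need no length condition; our subject is what the nearly-isotonic family itself can achieve.

Several of our tools are borrowed. Long-range difference penalties are familiar in imaging as nonlocal or fractional total variation (Gilboa and Osher, 2008; Bessas, 2021). The dependence of our weights on scale follows the calibration used in multiscale testing (Dümbgen and Spokoiny, 2001), and we split the noise by thresholding Haar coefficients (Donoho and Johnstone, 1994). Risk bounds through subgradients go back to Oymak and Hassibi (2016). Interpolating dual variables between changepoints is an idea of Dalalyan, Hebiri and Lederer (2017), developed by Ortelli and van de Geer (2021). The main new step is Lemma C.2, which writes the residual of an isotonic fit as a nonnegative multiscale flow inside the constant blocks of the fit.

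## 3 Lower bounds

The bounds in this section hold for all weights, with no translation invariance or other regularity. They are proved in Appendix B.

### 3.1 Lower bound for the oracle gap

**Proposition 3.1.** Under the assumptions of Theorem 1.2, for every $G\in\mathcal G_n(r,s)$ the gap $\Delta_m(G)$ is at least $c$ times the right side of (1).

The proof compares two requirements. To suppress pure noise, the edges leaving a typical interval of length $\ell$ must have total weight at least of order $\sigma\sqrt\ell$, times the square root of a logarithm. On a very steep signal with large drops, however, each edge over a drop moves the fit by its full weight. Hardy's inequality converts the first requirement into the $\log^2$ term. Two applications of the Cauchy–Schwarz inequality give the other terms.

### 3.2 Lower bound for the risk

We use the following known minimax bound (Minami, 2020, Proposition 3.2; the second term is from Gao, Han and Zhang, 2020). For $3\le m\le n$ and $0\le V\le n\sigma$, every estimator $\hat\theta$ satisfies
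$$\sup_{\theta^*\in\tilde\Theta_n(m,V)}\frac1n\mathbb E_{\theta^*}\|\hat\theta-\theta^*\|^2\ge c\Big\{\Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\sigma^2m}n\log\frac{en}m\Big\}.\tag{3}$$
A limited range adds a further cost, already on piecewise constant signals.

**Proposition 3.2.** If $3\le m\le n$ and $G\in\mathcal G_n(r)$, then
$$\sup_{\theta^*\in\tilde\Theta_n(m,0)}\frac1n\mathbb E_{\theta^*}\|\hat\theta_G-\theta^*\|^2\ge c\,\sigma^2\sqrt{\frac m{rn}} .$$

## 4 Upper bounds for multiscale graphs

### 4.1 Construction of the graphs

Let $p\le\rho\le L$ be powers of two, with $1=2^0$ allowed. The parameter $L$ is the largest scale at which noise is suppressed, $\rho$ bounds the range, and $p$ controls the number of edges. Define $\omega(0)=0$ and
$$\omega(x)=\sqrt{x\log(eL/x)}\quad(0<x\le L),\qquad\omega(x)=\sqrt L\quad(x\ge L).$$
From now on, $d$ runs over $\{1,2,4,\dots,L\}$.

**Definition 4.1.** Let $\gamma\ge150$. Assign to each $d$ a length $\delta_d$ and a spacing $p_d$ by
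$$(\delta_d,p_d)=\begin{cases}(1,1),&d<p,\\(d,p),&p\le d<\rho,\\(\rho,1),&d\ge\rho.\end{cases}$$
*Layer $d$* consists of the edges $(i,i+\delta_d)$ in $[n]$ with $i\in p_d\mathbb Z$, each of weight $\gamma\sigma\omega(d)p_d/\delta_d$. The graph $G(L,\rho,p)$ is the sum of the layers, the weights of coinciding edges being added.

This graph has range at most $\rho$ and at most $2n+(n/p)\log_2\rho$ edges. It contains the path, so its penalty vanishes exactly on the monotone vectors. For $\rho=1$ it is the path with a constant weight $\lambda\asymp\gamma\sigma\sqrt L$. As on any graph, the estimator can be computed by parametric maximum flow (Minami, 2020, Appendix A).

### 4.2 Distance to the partition oracle

We call $\zeta\in\mathbb R^n$ *regular* if $|\zeta(I)|\le\frac\gamma6\sigma\omega(|I|)$ for every interval $I\subseteq[n]$. The next theorem and its corollary are proved in Appendix C.

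**Theorem 4.2.** Let $G=G(L,\rho,p)$, let $\Pi$ be any partition and let $\theta^*\in K^\uparrow_\Pi$. Put
$$B=\gamma^2(|\Pi|-1)\{p\log^2(eL)+L/\rho\}.$$

1. If $\xi$ is regular, then $\|\hat\theta_G-\hat\theta_\Pi\|^2\le C\sigma^2B$.
2. We have $\mathbb E_{\theta^*}\|\hat\theta_G-\hat\theta_\Pi\|^2\le C\sigma^2\{B+n/L+\log(en)\}$.

*Proof of Theorem 1.2.* The lower bound is Proposition 3.1. For the upper bound, take $\gamma=150$. Let $\rho$, and then $L$, be the largest powers of two such that
$$\rho\le r\wedge(n/m),\qquad L\le\sqrt{n\rho/m}.\tag{4}$$
Then $\rho\le L\le n/m$, and
$$n/L+mL/\rho\le3\sqrt{mn/\rho}\le C\big(\sqrt{mn/r}+m\big).\tag{5}$$
Let $p$ be the smallest power of two with $p\ge(\log_2\rho)/(s-2)$. Then $p\le\rho$, the graph belongs to $\mathcal G_n(r,s)$, and $p\le C\{1+s^{-1}\log(en/m)\}$. Since $\log(en)\le m\log(en/m)$, Theorem 4.2(2) gives (1). ∎

**Corollary 4.3.** Let $L$ be the smallest power of two with $L\ge n$, and let $G^\star=G(L,L,1)$. Its weights are
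$$c_{i,i+d}=\gamma\sigma\sqrt{\frac{\log(eL/d)}d},\qquad d=1,2,4,\dots$$
Then $\Delta_m(G^\star)\le C\gamma^2\sigma^2m\log^2(en)/n$ for every $m$. Moreover, there is an event for $\xi$, of probability at least $1-2\exp\{-\frac12(\gamma/72)^2\}$, on which
$$\|\hat\theta_{G^\star}-\hat\theta_\Pi\|^2\le C\gamma^2\sigma^2(|\Pi|-1)\log^2(en)\quad\text{for all }\Pi\text{ and all }\theta^*\in K^\uparrow_\Pi .$$
On this event, $\hat\theta_{G^\star}$ equals the isotonic regression whenever $\theta^*$ is monotone.

By the triangle inequality, the root mean squared errors of $\hat\theta_{G^\star}$ and of the oracle differ by at most $C\gamma\sigma\sqrt{m/n}\,\log(en)$. For fixed $\gamma$, the ratio of their risks therefore tends to one whenever the oracle risk is of larger order than $\sigma^2m\log^2(en)/n$. This covers the usual case of fixed $m$ and an oracle risk of order $n^{-2/3}$.

### 4.3 Risk bounds

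Theorem 4.2 alone would leave a factor $\log^2(en/m)$ in (2). A separate argument, given in Appendix D, removes one logarithm.

**Theorem 4.4.** Let $G=G(L,\rho,1)$ with $\gamma=150$ and $L\le n/m$. For every $\theta^*\in\mathbb R^n$, every $\Pi$ with $|\Pi|\le m$, every $\theta\in K_\Pi^\uparrow$ and every real $D\in(0,L]$,
$$\mathbb E_{\theta^*}\|\hat\theta_G-\theta^*\|^2\le\|\theta-\theta^*\|^2+C\sigma\sqrt D\,\mathcal V_\Pi(\theta)+C\sigma^2\Big\{\frac nD+m\log\frac{en}m+\frac{mL}\rho\Big\}.$$
If $D=L$, the term $mL/\rho$ can be replaced by $\sum_{A\in\Pi}L/(|A|\vee\rho)$.

The number $D$ appears only in the analysis. This is why the estimator adapts to the variation of the signal.

*Proof of Theorem 1.3.* The lower bound follows from (3) and Proposition 3.2. For the upper bound, choose $\rho$ and $L$ by (4). Apply Theorem 4.4 with $\theta=\theta^*$ and $D=L\wedge(n\sigma/V)^{2/3}$, and use (5). ∎

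**Corollary 4.5.** Let $0\le V\le n\sigma$. There is a value $\lambda\asymp\sigma\min\{(n/m)^{1/2},(n\sigma/V)^{1/3}\}$ for which the path estimator $\hat\theta_\lambda$ satisfies
$$\frac1n\mathbb E_{\theta^*}\|\hat\theta_\lambda-\theta^*\|^2\le C\Big\{\Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\sigma^2m}n\log\frac{en}m+\frac{\sigma^2}m\sum_{A\in\Pi}\frac1{|A|}\Big\}$$
whenever $|\Pi|\le m$, $\theta^*\in K_\Pi^\uparrow$ and $\mathcal V_\Pi(\theta^*)\le V$.

*Proof.* In Theorem 4.4 take $\rho=1$ and $\theta=\theta^*$. Let $D=L$ be the largest power of two not exceeding $(n/m)\wedge(n\sigma/V)^{2/3}$. ∎

If all pieces have length of order $n/m$, the last term is $O(\sigma^2m/n)$. This removes both the growth condition and the factor $\log^{2/3}(en/m)$ from Minami's Corollary 4.12. By Proposition 3.2, some condition on the lengths must remain.

## 5 Discussion

Even for a total order, the choice of graph changes the worst-case behavior of nearly-isotonic regression by a power of $n$. Theorem 1.2 gives the exact cost of limiting the length or the number of the edges, and Theorem 1.3 gives the exact cost of limiting their length when only the risk matters.

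The results are about rates. The constant $\gamma=150$ is chosen for the proofs and is too large to recommend in practice. The weights require $\sigma$, and the exactly optimal graphs also require $m$, although $G^\star$ does not. The lower bounds do not cover weights chosen from the data.

Two questions remain open. First, we do not know whether an estimator outside the nearly-isotonic family can have a gap of smaller order than $\sigma^2(m/n)\log^2(en/m)$. Second, the optimal gap needs order $n\log(en/m)$ edges, but $O(n)$ edges might suffice for the minimax risk.

## Appendix A. Preliminaries

In all proofs we rescale so that $\sigma=1$.

A *flow* on $G$ is an array $f$ with $0\le f_{ij}\le c_{ij}$. Its divergence is
$$(\operatorname{div}f)_k=\sum_{j>k}f_{kj}-\sum_{i<k}f_{ik},$$
and $\mathcal V_G(\theta)=\max_f\langle\operatorname{div}f,\theta\rangle$. The first-order condition therefore reads as follows.

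> **(KKT)** We have $\hat\theta_G(y)=\theta$ if and only if $y-\theta=\operatorname{div}f$ for a flow such that $f_{ij}=c_{ij}$ when $\theta_i>\theta_j$, and $f_{ij}=0$ when $\theta_i<\theta_j$.

Both $\hat\theta_G$ and $\hat\theta_\Pi$ are proximal maps, so they are 1-Lipschitz in $y$. The next lemma is a version of Lemma D.4 of Minami (2020) for approximate subgradients.

**Lemma A.1.** For any $\theta\in\mathbb R^n$ and any flow $f$, possibly random, $v=\operatorname{div}f$ satisfies
$$\|\hat\theta_G-\theta^*\|^2\le\|\theta-\theta^*\|^2+\|\xi-v\|^2+2\varepsilon,\qquad\varepsilon:=\mathcal V_G(\theta)-\langle v,\theta\rangle.$$

*Proof.* Put $u=\theta-\hat\theta_G$. Optimality gives
$$\langle y-\hat\theta_G,u\rangle\le\mathcal V_G(\theta)-\mathcal V_G(\hat\theta_G)\le\varepsilon+\langle v,u\rangle.$$
Expanding the squares, we get
$$\|\hat\theta_G-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\varepsilon+2\langle v-\xi,u\rangle-\|u\|^2\le2\varepsilon+\|v-\xi\|^2.\qquad∎$$

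The functions $\omega^2$ and $\omega$ are concave and nondecreasing. In particular, $\omega(2x)\le\sqrt2\,\omega(x)$. For $x>0$,
$$\sum_{d\le x}\omega(d)\le6\,\omega(x),\qquad\sum_{d\ge x}\frac{\omega(d)}d\le4\,\frac{\omega(x)}x.\tag{6}$$
These follow from $\sum_{j\ge0}2^{-j/2}\sqrt{1+j\log2}<6$ and $\sum_{j\ge0}2^{-j/2}<4$.

Let $\mathcal H_d$ be the set of Haar vectors
$$h=(2d)^{-1/2}\big(1_{(a,a+d]}-1_{(a+d,a+2d]}\big),\qquad a\in2d\mathbb Z,\quad0\le a\le n-2d.$$
All these vectors are orthonormal, and those in one $\mathcal H_d$ have disjoint supports. Write $[z]_\tau$ for the projection of $z$ onto $[-\tau,\tau]$.

**Lemma A.2.** Let $0<D\le L$, let $\tau_h\ge0$ be nonrandom, and put $\zeta=\sum_{d\le D}\sum_{h\in\mathcal H_d}[\langle\xi,h\rangle]_{\tau_h}h$. Then
$$\mathbb E\|\xi-\zeta\|^2\le\frac nD+2\log(en)+\sum_{d\le D}\sum_{h\in\mathcal H_d}e^{-\tau_h^2/2}.$$

*Proof.* The orthogonal complement of the Haar vectors used has dimension
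$$n-\sum_{d\le D}\Big\lfloor\frac n{2d}\Big\rfloor\le\frac nD+\sum_d\Big(1\wedge\frac n{2d}\Big)\le\frac nD+2\log(en).$$
The direction $h$ contributes $2\int_0^\infty z^2\varphi(z+\tau_h)\,dz\le e^{-\tau_h^2/2}$, where $\varphi$ is the standard normal density. ∎

**Lemma A.3.** Let $0<D'\le L$. Let $f$ be a sum of flows in the layers $d\ge D'$ of $G(L,\rho,p)$, supported on the crossing edges of $\Pi$. Then
$$\|\operatorname{div}f\|^2\le C\gamma^2(|\Pi|-1)\{p\log^2(eL/D')+L/\rho\}.$$

*Proof.* If $|\Pi|=1$, then $f=0$. Otherwise it suffices to bound the contribution of one piece. Put $\Lambda=\log(eL/D')$.

In each layer, a vertex $i$ has at most one incoming and one outgoing edge, and these enter the divergence with opposite signs. They can be crossing only if $\delta_d\ge t_i$. We use (6) for three groups of layers.

- The layers $D'\le d<p$, if there are any, contribute at most $6\gamma\omega(p)\le6\gamma\sqrt{p\Lambda}$, and only at the ends of the piece.
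- The layers $d\ge\rho$ contribute at most $6\gamma\sqrt L/\rho$, at no more than $2\rho$ vertices.
- The remaining layers contribute at most $4\gamma p\{\Lambda/(t_i\vee p\vee D')\}^{1/2}$, and only when $i\in p\mathbb Z$ and $t_i\le L$.

For each $k\ge1$, at most two multiples of $p$ in the piece have $(k-1)p<t_i\le kp$. They satisfy $t_i\vee p\vee D'\ge(kp+D')/3$. The squares in the third group therefore sum to at most
$$C\gamma^2p^2\Lambda\sum_{k\le L/p}\frac1{kp+D'}\le C\gamma^2p\Lambda^2.$$
The first two groups give $C\gamma^2p\Lambda$ and $C\gamma^2L/\rho$. ∎

## Appendix B. Proofs for Section 3

Let $F(S)=\mathcal V_G(1_S)$ be the total weight of the edges leaving $S$. We use two observations.

*Pure noise.* If $\theta^*=0$, then (KKT) gives $\hat\theta_G(I)\ge\xi(I)-F(I)$ for every set $I$. For a standard normal $Z$,
$$\mathbb E(Z-x)_+^2=\int_0^\infty z^2\varphi(z+x)\,dz\ge\tfrac16e^{-x^2},$$
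because $(z+x)^2/2\le z^2+x^2$. By the Cauchy–Schwarz inequality, any family of disjoint nonempty sets $I$ satisfies
$$\mathbb E_0\|\hat\theta_G\|^2\ge\frac16\sum_I\exp\{-F(I)^2/|I|\}.\tag{7}$$

*Large signals.* By (KKT), $\|y-\hat\theta_G\|$ is bounded by a constant that depends only on $G$. Let $\theta^*=u\vartheta$, with $\vartheta$ and $\xi$ fixed. For all sufficiently large $u$,
$$\vartheta_i>\vartheta_j\quad\Longrightarrow\quad y_i>y_j\ \text{ and }\ \hat\theta_{G,i}>\hat\theta_{G,j}.\tag{8}$$

### B.1 Proof of Proposition 3.1

Put $T=n\Delta_m(G)$ and
$$T^*=m\log^2\frac{en}m+\frac ms\log^3\frac{en}m+\sqrt{\frac{mn}r}.$$
Then $m\vee\log(en)\le T^*\le C\sqrt{mn}$. We must show $T\ge cT^*$, so we may assume $T\le T^*$. Let $N=\lceil n/(m-1)\rceil\le4n/m$, and define
$$\psi_i(t)=\sum_{j\ge i+t}c_{ij},\qquad\bar\psi(t)=\frac1n\sum_{i=1}^n\psi_i(t),\qquad W=\frac1n\sum_{i=1}^n\sum_{t=1}^N\psi_i(t)^2,$$
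$$\phi(\ell)=\sum_{t=1}^\ell\bar\psi(t)=\frac1n\sum_{i<j}c_{ij}\{(j-i)\wedge\ell\}.$$

**Step 1: Steep signals.** Start a new piece at each point of the grid $U+N\mathbb Z$. The resulting partition $\Pi$ of $[n]$ has at most $m$ pieces. Let $S$ be any union of pieces, and put $\vartheta_i=1_S(i)+i/(2n)$.

The entries of $\vartheta$ are distinct and increase on each piece. For $i<j$, we have $\vartheta_i>\vartheta_j$ exactly when $i\in S$ and $j\notin S$. By (8) and (KKT), for large $u$ we have $\hat\theta_\Pi=y$ and
$$(\hat\theta_\Pi-\hat\theta_G)_i=b_i:=\sum_{j>i,\ j\notin S}c_{ij}\qquad(i\in S).$$
Fatou's lemma gives $T\ge\sum_{i\in S}b_i^2$.

Now let $U$ be uniform on $[N]$, and put each piece in $S$ independently with probability $1/2$. The first grid point after $i$ is $i+t$, with $t$ uniform on $[N]$. Given $t$ and the event $i\in S$, the mean of $b_i$ is $\psi_i(t)/2$. Jensen's inequality yields
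$$T\ge\frac{nW}{8N}\ge\frac{mW}{32}.\tag{9}$$

**Step 2: The zero signal.** The isotonic regression of $\xi$ has expected squared norm $\sum_{k\le n}1/k\le\log(en)$ (Amelunxen et al., 2014). Using the partition with one piece, we obtain
$$\mathbb E_0\|\hat\theta_G\|^2\le2T+2\log(en)\le4T^*.$$

Fix an integer $\ell\le n/4$, and cut $[n]$ into cells by a grid of spacing $\ell$. The average of $\sum_IF(I)$ over the $\ell$ shifts of the grid is $n\phi(\ell)/\ell$. Choose a shift for which the sum is at most this average. At least $n/(2\ell)$ cells have length $\ell$, and at most $n/(4\ell)$ cells have $F(I)>4\phi(\ell)$. By (7),
$$4T^*\ge\frac n{24\ell}\exp\{-16\phi(\ell)^2/\ell\}.$$
Put $Q=n/(96T^*)$, so that $c\sqrt{n/m}\le Q\le N\wedge(n/4)$. We have shown that
$$\phi(\ell)^2\ge\frac\ell{16}\log\frac Q\ell\qquad\text{for all integers }1\le\ell\le Q.\tag{10}$$

**Step 3: Three bounds on $W$.** Suppose that $n/m\ge C_0$, where the universal constant $C_0$ is large enough to ensure $Q\ge e\vee(en/m)^{1/4}$.

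First, Jensen's inequality, Hardy's inequality and (10) give
$$W\ge\sum_{t\le N}\bar\psi(t)^2\ge\frac14\sum_{\ell\le N}\frac{\phi(\ell)^2}{\ell^2}\ge\frac1{64}\sum_{\ell\le Q}\frac{\log(Q/\ell)}\ell\ge\frac{\log^2Q}{128}.$$

Second, $\bar\psi(t)=0$ for $t>r$, so $\phi(\ell)^2\le rW$ for $\ell\le N$. Taking $\ell=\lfloor Q/e\rfloor$ in (10) gives $W\ge cQ/r$.

Third, put $x_{ij}=(j-i)\wedge N$. Dropping the cross terms in $\psi_i(t)^2$ shows that $nW\ge\sum c_{ij}^2x_{ij}$. In the next display, $\ell$ runs over the powers of two up to $N$:
$$c\log^{3/2}Q\le\sum_\ell\frac{\phi(\ell)}{\sqrt\ell}=\frac1n\sum_{i<j}c_{ij}\sum_\ell\frac{x_{ij}\wedge\ell}{\sqrt\ell}\le\frac7n\sum_{i<j}c_{ij}\sqrt{x_{ij}}\le7\sqrt{sW}.$$
The last step is the Cauchy–Schwarz inequality over at most $sn$ edges.

Combining these bounds with (9), we get
$$T\ge c\max\Big\{m\log^2\frac{en}m,\ \ \frac ms\log^3\frac{en}m,\ \ \frac{mn}{rT^*}\Big\}.$$
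One of the three summands of $T^*$ is at least $T^*/3$. If it is the last, then $mn/(rT^*)\ge T^*/9$. In every case, $T\ge cT^*$.

**Step 4: The case $n/m<C_0$.** Here $T^*\le Cm$. Take $\theta^*=0$, and let $z$ be the isotonic regression of $\xi$. Let $x$ be the oracle fit for the partition $\{1\},\dots,\{m-1\},\{m,\dots,n\}$. Both partitions are allowed in the definition of $T$, so $\mathbb E\|x-z\|^2\le4T$.

We have $x_i=\xi_i$ for $i<m$, and $x_m\le\xi_m$. Since $z$ is monotone,
$$\|x-z\|^2\ge\frac12\sum_{k\le m/2}(\xi_{2k-1}-\xi_{2k})_+^2.$$
Hence $T\ge\lfloor m/2\rfloor/8\ge cT^*$. ∎

### B.2 Proof of Proposition 3.2

Let $\mathcal R$ be $n$ times the supremum in the proposition. Put $\bar{\mathcal R}=\mathcal R\vee m$ and $k=\lfloor(m-1)/2\rfloor\ge m/4$. By (3), $\bar{\mathcal R}\le C\mathcal R$.

If $S$ is a union of $k$ intervals, then $u1_S\in\tilde\Theta_n(m,0)$. For this signal and large $u$, (8) and (KKT) give $(\hat\theta_G-\theta^*)(S)=\xi(S)-F(S)$. By Fatou's lemma,
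$$\mathcal R\ge F(S)^2/|S|.\tag{11}$$

Consider the blocks $J=((a-1)r,ar]$ contained in $[n]$. Call $J$ *heavy* if $F(J)^2>\bar{\mathcal R}r/k$. An edge that leaves a block ends among the next $r$ points, so $F$ is additive over pairwise nonadjacent blocks. The union of $k$ nonadjacent heavy blocks would violate (11). Hence there are at most $2k-2$ heavy blocks.

Group consecutive blocks into intervals $I$ of length $\ell=r\lceil\bar{\mathcal R}/k\rceil\le8r\bar{\mathcal R}/m$. The value $F(I)$ equals the value of $F$ on the last block of $I$. At least $n/\ell-m$ of these intervals therefore satisfy $F(I)^2\le\ell$. By (7), $n/\ell-m\le6e\bar{\mathcal R}$. It follows that
$$\frac{mn}{8r\bar{\mathcal R}}\le\frac n\ell\le(6e+1)\bar{\mathcal R},$$
which proves the claim. ∎

## Appendix C. Proofs for Section 4.2

We show that the oracle fit satisfies (KKT) after a small change of the data.

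Let $y=\theta^*+\zeta$, where $\theta^*\in K_\Pi^\uparrow$ and $\zeta$ is regular. Put $\bar\theta=\hat\theta_\Pi(y)$ and $\kappa=\gamma/3$. Define $R_k=\sum_{i\le k}(y_i-\bar\theta_i)$ for $k\in[n]$, and $R_k=0$ for all other integers $k$. The greatest convex minorant characterization of isotonic regression (Robertson, Wright and Dykstra, 1988) shows that
$$R\ge0,\qquad R_k=0\ \text{ if $k$ ends a piece or }\bar\theta_k\ne\bar\theta_{k+1}.\tag{12}$$

### C.1 The residual of the oracle

**Lemma C.1.** For all integers $a,b$, we have $|R_a-R_b|\le\kappa\,\omega(|a-b|)$.

*Proof.* By symmetry, it suffices to bound $R_b-R_a$ when $a\ne b$ and $R_b>0$. Let $\alpha<b<\beta$ be the nearest zeros of $R$. If $a\notin[\alpha,\beta]$, replace $a$ by the nearer endpoint; this increases neither $R_a$ nor $|a-b|$.

Put $Z_k=\sum_{i\le k}\zeta_i$. By (12), the interval $(\alpha,\beta]$ lies in one piece, and $\bar\theta$ is constant on it. The increments $\theta_i^*-\bar\theta_i$ of $R-Z$ are thus nondecreasing, so $R-Z$ is convex on $[\alpha,\beta]$.

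Let $u\in\{\alpha,\beta\}$ be such that $b$ lies between $a$ and $u$, and put $\nu=|b-a|/|u-a|$. Convexity and $R_u=0$ give
$$R_b-R_a\le-\nu R_a+(Z_b-Z_a)+\nu(Z_a-Z_u)\le\frac\kappa2\big\{\omega(|b-a|)+\nu\,\omega(|u-a|)\big\}.$$
Finally, $\nu\,\omega(|u-a|)\le\omega(|b-a|)$ by concavity. ∎

### C.2 Writing the residual as a flow

**Lemma C.2.** There is a flow $f$ on $G(L,\rho,p)$ with $\operatorname{div}f=y-\bar\theta$ that is supported on edges with $\bar\theta_i=\bar\theta_j$.

*Proof.* Extend the layers periodically to $\mathbb Z$. It suffices to find a flow with
$$R=\sum_{i<j}f_{ij}1_{[i,j)}.\tag{13}$$
Indeed, $f_{ij}>0$ then forces $R>0$ on $[i,j)$. By (12), such an edge lies in $[n]$ and has $\bar\theta_i=\bar\theta_j$. Taking differences in (13) gives $\operatorname{div}f=y-\bar\theta$.

**The longest edges.** Put $M_i=\min_{[i,i+\rho)}R$. Lemma C.1 gives $0\le M_i\le\kappa\sqrt L$, so layer $L$ can carry $M_i/\rho$ on the edge $(i,i+\rho)$. What remains of $R$ is
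$$S_k=\frac1\rho\sum_{j=0}^{\rho-1}(R_k-M_{k-j}).$$
The moving minimum $M$ inherits the bound of Lemma C.1. Therefore
$$0\le S\le\kappa\,\omega(\rho),\qquad|S_a-S_b|\le2\kappa\,\omega(|a-b|).\tag{14}$$

If $\rho=1$, then $S=0$ and we are done. If $p>1$, layer $p/2$ is a path of weight $\gamma\omega(p/2)\ge2\kappa\,\omega(p)$. When $p=\rho>1$, this path carries all of $S$. We may thus assume $p<\rho$.

**The shorter edges.** For $p\le d\le\rho/2$, define
$$\mu_i^d=\min_{[i,i+d)}S,\qquad S^d=\frac pd\sum_{i\in p\mathbb Z}\mu_i^d\,1_{[i,i+d)}.$$
We use the telescoping sum
$$S=(S-S^p)+\sum_{p\le d<\rho/2}(S^d-S^{2d})+S^{\rho/2}.$$

The first term vanishes if $p=1$. Otherwise it lies in $[0,2\kappa\,\omega(p)]$ by (14), and layer $p/2$ carries it. Layer $\rho/2$ carries the last term, because $0\le\mu_i^{\rho/2}\le\kappa\,\omega(\rho)\le\gamma\omega(\rho/2)$.

For the middle terms, split each interval of length $2d$ into two halves and use $\mu_i^{2d}=\mu_i^d\wedge\mu_{i+d}^d$. This gives
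$$S^d-S^{2d}=\frac p{2d}\sum_{i\in p\mathbb Z}\big\{(\mu_i^d-\mu_{i+d}^d)_++(\mu_i^d-\mu_{i-d}^d)_+\big\}1_{[i,i+d)}.$$
Each coefficient is nonnegative, and by (14) it is at most $2\kappa\,\omega(d)p/d$. This is less than the weight of an edge in layer $d$, which proves (13). ∎

### C.3 Proof of Theorem 4.2

For (1), take $\zeta=\xi$ and let $f$ be the flow of Lemma C.2. Put $f'_{ij}=c_{ij}1\{\bar\theta_i>\bar\theta_j\}$. The supports of $f$ and $f'$ are disjoint, and $f+f'$ satisfies the sign conditions of (KKT) at $\bar\theta$. Hence
$$\hat\theta_G(y+\operatorname{div}f')=\bar\theta,\qquad\text{and so}\qquad\|\hat\theta_G(y)-\bar\theta\|\le\|\operatorname{div}f'\|.$$
Since $\bar\theta\in K_\Pi^\uparrow$, the flow $f'$ is supported on crossing edges. Lemma A.3 with $D'=1$ proves (1).

For (2), define $\zeta$ as in Lemma A.2, with $D=L$ and $\tau_h=2\sqrt{\log(eL/d)}$ for $h\in\mathcal H_d$. At most two vectors of $\mathcal H_d$ have a nonzero sum over a given interval $I$. Scale $d$ therefore contributes at most $2\sqrt2\,\omega(d)$ to $|\zeta(I)|$. Bounding its entries one by one gives the alternative bound $\sqrt2\,|I|\,\omega(d)/d$. By (6),
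$$|\zeta(I)|\le16\sqrt2\,\omega(|I|)\le\frac\gamma6\,\omega(|I|),$$
so $\zeta$ is regular. Moreover,
$$\mathbb E\|\xi-\zeta\|^2\le\frac nL+2\log(en)+\sum_d\frac n{2d}\Big(\frac dL\Big)^2\le\frac{2n}L+2\log(en).$$
Apply (1) to the data $\theta^*+\zeta$. Both estimators are 1-Lipschitz, so $\|\hat\theta_G-\hat\theta_\Pi\|\le C\sqrt B+2\|\xi-\zeta\|$. This proves (2). ∎

### C.4 Proof of Corollary 4.3

The bound on the gap follows from Theorem 4.2(2). For the second claim, put $u=\gamma/72\ge2$. Consider the event that $|\xi(J)|\le u\,\omega(d)$ for all dyadic intervals $J=(ad,(a+1)d]\subseteq[n]$. Its complement has probability at most
$$\sum_d\frac nd\Big(\frac d{eL}\Big)^{u^2/2}\le e^{-u^2/2}\sum_d\frac{nd}{L^2}\le2e^{-u^2/2}.$$
Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. On this event, (6) gives $|\xi(I)|\le12u\,\omega(|I|)$. Thus $\xi$ is regular, and Theorem 4.2(1) applies. ∎

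## Appendix D. Proof of Theorem 4.4

We construct a flow for Lemma A.1. Since $p=1$, layer $d$ consists of all edges of length $\delta_d=d\wedge\rho$. Each has weight $w_d/\delta_d$, where $w_d=\gamma\omega(d)$. On internal edges we use only the part
$$\tilde w_d=\gamma\sqrt d\,\min\big\{\log(eL/d),\ 2\sqrt{D/d}\big\}^{1/2}\,1\{d\le D\}\le w_d.$$
Put $D'=D/\log^2(eL/D)$. Using $\log z\le\sqrt z$, we find
$$\tilde w_d^2\ge16\,d\log\frac Dd\ \ (d\le D),\qquad\sum_d\tilde w_d\le C\sqrt D,\qquad\tilde w_d=w_d\ \ (d\le D').\tag{15}$$
Let $g(x)=4\{(1+x)^{1/4}-1\}$, so that $g(0)=0$ and $g'(x)=(1+x)^{-3/4}$.

**Step 1: A deterministic flow with spare capacity.** Fix $d$, and write $\delta=\delta_d$ and $\bar c=\tilde w_d/\delta$. On the crossing edges of layer $d$, set $f^d_{ij}=\bar c\,1\{\theta_i>\theta_j\}$.

Each piece $A$ splits into maximal progressions $i_1<\dots<i_k$ of step $\delta$, and each has $k\ge(|A|\vee\delta)/(2\delta)$. Let $x_0$ and $x_k$ be the values already assigned to $(i_1-\delta,i_1)$ and $(i_k,i_k+\delta)$, with value zero if the edge does not exist. Define $x_1,\dots,x_{k-1}$ by linear interpolation, and put
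$$a_q=\min\Big\{\frac{\bar c}2,\ \frac{\sqrt d}\delta\,g\Big(\frac{\delta\min(q,k-q)}d\Big)\Big\},\qquad0\le q\le k.$$
On $(i_q,i_{q+1})$, let $f^d$ be the projection of $x_q$ onto $[a_q,\bar c-a_q]$. We call $a_q$ the *margin* of this edge. Since $a_0=a_k=0$, the same formula returns the two end values. For $i=i_q$, it follows that
$$|(\operatorname{div}f^d)_i|\le|x_q-x_{q-1}|+|a_q-a_{q-1}|.$$

Put $q'=\min(q,k+1-q)$, so that $q'\delta\ge t_i$. Both $\min(q,k-q)$ and $\min(q-1,k-q+1)$ belong to $\{q'-1,q'\}$. Hence $|a_q-a_{q-1}|\le d^{-1/2}g'((q'-1)\delta/d)$. As $\delta\le d$, we have $1+(q'-1)\delta/d\ge1\vee(t_i/d)$. Therefore
$$|(\operatorname{div}f^d)_i|\le\frac{2w_d}{|A|\vee\delta_d}+d^{-1/2}\min\{1,(d/t_i)^{3/4}\}.$$

Put $b=\sum_d\operatorname{div}f^d$. Summing over $d$ and using (6), we get, for $i\in A$,
$$|b_i|\le C\Big\{\frac{\omega(|A|)}{|A|}+\frac{\sqrt L}{|A|\vee\rho}+\frac1{\sqrt{t_i}}\Big\}.$$
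Now $\omega(|A|)^2/|A|\le\log(eL)\le\log(en/m)$. Also, $\sum_A\log(e|A|)\le m\log(en/m)$ by Jensen's inequality. Thus
$$\|b\|^2\le Cm\log\frac{en}m+C\sum_{A\in\Pi}\frac L{|A|\vee\rho}.\tag{16}$$

**Step 2: Absorbing the noise.** Let $d\le D$ and $h\in\mathcal H_d$. If the support of $h$ meets more than one piece, set $\tau_h=0$. Otherwise, let $t_h$ be the minimum of $t_i$ over the support, and set
$$\tau_h=\min\big\{\tilde w_d/(2\sqrt d),\ g(t_h/d)\big\}.$$
In the second case, an edge $(i_q,i_{q+1})$ inside the support has $\delta\min(q,k-q)\ge t_h$. Its margin is therefore at least $\tau_h\sqrt d/\delta$.

Send mass $(2d)^{-1/2}$ from each $i$ in the left half of the support to $i+d$, along $d/\delta$ consecutive edges of length $\delta$. This defines an array $f^h$ with $\operatorname{div}f^h=h$. Each edge is used at most $d/\delta$ times, so $0\le f^h\le\sqrt d/\delta$. Since the supports within $\mathcal H_d$ are disjoint, the array
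$$\tilde f^d=f^d+\sum_{h\in\mathcal H_d}[\langle\xi,h\rangle]_{\tau_h}f^h$$
takes values in $[0,\bar c]$ and agrees with $f^d$ on crossing edges. For $d>D$, put $\tilde f^d=f^d=0$. Then $\sum_d\operatorname{div}\tilde f^d=b+\zeta$, with $\zeta$ as in Lemma A.2.

At scale $d$, fewer than $m$ supports meet more than one piece. In each piece and for each $j\ge0$, at most two supports have $2dj<t_h\le2d(j+1)$. The series $\sum_je^{-g(2j)^2/2}$ converges, so (15) gives
$$\sum_{h\in\mathcal H_d}e^{-\tau_h^2/2}\le\frac n{2d}\Big(\frac dD\Big)^2+\min\Big\{\frac n{2d},\,Cm\Big\}.$$
Summing over $d\le D$ and applying Lemma A.2, we obtain
$$\mathbb E\|\xi-\zeta\|^2\le C\Big\{\frac nD+m\log\frac{en}m\Big\}.\tag{17}$$

**Step 3: Completing the flow.** In layer $d$, add the unused weight $(w_d-\tilde w_d)/\delta_d$ to every edge with $\theta_i>\theta_j$. All such edges are crossing. Let $b'$ be the divergence of this addition.

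By (15), only the layers $d>D'$ are involved. If $D=L$, then $D'=L$ and $b'=0$. In general, $\log(eL/D')\le3\log(eL/D)$, and Lemma A.3 gives
$$\|b'\|^2\le Cm\Big\{\log^2\frac{eL}D+\frac L\rho\Big\}\le C\Big\{\frac nD+\frac{mL}\rho\Big\}.\tag{18}$$
Here we used $\log^2(ez)\le4z$ for $z\ge1$, together with $mL\le n$.

Let $f$ be the resulting flow on $G$, so that $\operatorname{div}f=b+\zeta+b'$. On crossing edges, $f_{ij}=c_{ij}1\{\theta_i>\theta_j\}$, and these edges contribute nothing to the quantity $\varepsilon$ of Lemma A.1. On the internal edges of layer $d$, the flow is at most $\tilde w_d/\delta_d$, and the nonnegative differences $\theta_j-\theta_i$ sum to at most $\delta_d\mathcal V_\Pi(\theta)$. Hence
$$\varepsilon\le\mathcal V_\Pi(\theta)\sum_d\tilde w_d\le C\sqrt D\,\mathcal V_\Pi(\theta).$$
Finally,
$$\|\xi-\operatorname{div}f\|^2\le3\big(\|\xi-\zeta\|^2+\|b\|^2+\|b'\|^2\big).$$
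Substituting (16)–(18) into Lemma A.1 proves both statements of the theorem. ∎
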